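\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\CD}{\mathcal D}
\newcommand{\CG}{\mathcal G}
\newcommand{\CH}{\mathcal H}
\newcommand{\CX}{\mathcal X}
\newcommand{\CY}{\mathcal Y}
\newcommand{\bx}{\mathbf x}
\newcommand{\eDF}{\varepsilon^{\mathrm{DF}}}
\newcommand{\eVS}{\varepsilon^{\mathrm{VS}}}
\newcommand{\ereg}{\varepsilon^{\mathrm{reg}}}
\newcommand{\defn}[1]{\textbf{#1}}
\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Dis}{Dis}

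\title{Distributional Regularization and the Limits of the Version Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional regularization assigns a score to every randomized hypothesis and selects the lowest-scoring one that fits the data. \citet{ADDST25} show that when the marginal distribution is known, this principle solves every finite learning problem with at most twice the optimal expected error. They conjecture that finiteness can be removed, possibly by topological arguments. We first prove the conjecture for countable domains, and for countable label sets over standard domains. We then refute it in general: there is a properly learnable problem on $[0,1]$ for which every distributional regularizer has error $1$ under the uniform marginal. For continuous hypotheses, we show that the conjecture is \emph{independent of the ZFC axioms}, even for compact classes of functions between compact convex sets.

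The last result rests on a lower bound that is not specific to regularization. We construct a class of continuous functions $[0,1]\to[0,1]^3$ which is properly learnable with error $2/(n+1)$ under every marginal, and whose target is identified by a single example under the uniform marginal. Yet every measurable learner that depends on the sample only through its \emph{version space}, the set of consistent hypotheses, has error at least $0.49$ at every sample size. This holds even if the learner is randomized, improper, and told that the marginal is uniform. Nonmeasurable learners escape the bound exactly when there exists a Sierpi\'nski-type counterexample to Fubini's theorem.
\end{abstract}

\section{Introduction}

This paper concerns the following question about the form of learning algorithms.
\begin{quote}
\begin{center}
\emph{If a learner knows the distribution of the unlabeled data, \\ can it always learn by regularization?}
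\end{center}
\end{quote}

Without such knowledge the answer is negative. Some multiclass problems have no proper learner \citep{DS14}, and some properly learnable problems have no successful structural risk minimizer \citep{ADSSTW26}. \citet{ADDST25} found that the situation improves in the \emph{distribution-fixed} model, where the learner is handed the marginal $\CD$. There, any learner for a metric loss can be made proper at the price of a factor of 2 in its error. Their primary positive result gives this proper learner an algorithmic form. If the domain $\CX$ and label set $\CY$ are finite, it can be taken to minimize a \emph{distributional regularizer}, a real-valued function of randomized hypotheses, subject to fitting the sample. The guarantee does not involve $|\CX|$ or $|\CY|$. They therefore conjecture that it extends to infinite problems, and suggest compact or convex spaces as a place to look.

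It is useful to separate two claims within this conjecture. A distributional regularizer sees a sample only through its version space. The first claim is thus statistical: the version space retains everything in the sample that is needed for learning. The second concerns representation: a good way of choosing from version spaces can be expressed by a single real-valued score.

We begin by proving both claims when $\CX$ is countable, and deduce the conjecture when $\CY$ is countable and $\CX$ is, for instance, any Borel subset of $\R^d$ (Theorem~\ref{thm:positive}). Under the continuum hypothesis (CH), the same argument covers all classes of continuous functions between separable metric spaces.

Each claim can fail once $\CX$ and $\CY$ have the size of the continuum. The failure of the second has a short proof. We give a properly learnable class on $[0,1]$ for which every distributional regularizer has error $1$ under the uniform marginal, whatever the sample size (Theorem~\ref{thm:tree}). This refutes the unrestricted conjecture in ZFC. The hypotheses in that example are discontinuous, however, and an ordinal-valued regularizer would learn them.

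Our main result, Theorem~\ref{thm:main}, is that the first claim can fail as well, so that no richer notion of score would help. The class consists of continuous functions $[0,1]\to[0,1]^3$, and it serves for both classification and regression. Each hypothesis takes a constant value, its \emph{signature}, on most of the domain. A typical sample therefore displays the signature of the target, which makes learning easy. But we arrange for exactly one other hypothesis to fit that sample, and for the same pair to be the version space of a sample that is typical for the other hypothesis. A learner who sees only the pair must prefer each hypothesis to almost all of its partners, and Fubini's theorem forbids this for measurable learners. For arbitrary learners, it is possible exactly when the unit square has a subset whose vertical sections have measure one and whose horizontal sections have measure zero. ZFC does not decide whether such a set exists, and we conclude that it does not decide the topological form of the conjecture (Corollary~\ref{cor:independence}).

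\subsection{Related Work}

\paragraph{Limits of regularization.} \citet{ADDST24} obtained optimal multiclass learners from regularizers that depend on the test point and the unlabeled sample. Dependence on the test point alone does not suffice, as shown by \citet{JAD25} in the transductive model and by \citet{Hou26} and \citet{ADSSTW26} in the PAC model. The last of these papers is the closest to ours. It also gives a properly learnable class that defeats weighted structural risk minimization and one that defeats all interpolating proper learners. In these PAC lower bounds, the learner is fixed before the marginal is chosen. This matters: Hou's class and the class that defeats interpolation have countable domains, so by Theorem~\ref{thm:positive} both are learned by distributional regularization once the marginal is known. Our lower bounds use one marginal, announced in advance. Theorem~\ref{thm:main} also applies at once to global, local, randomized, and distributional regularizers that impose consistency as a constraint. We do not treat objectives with sample-dependent weights. Our constructions borrow the labels that identify a hypothesis from \citet{DSBS15} and \citet{DS14}, and the use of secret sharing against regularizers from \citet{JAD25}.

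\paragraph{Version spaces and sufficiency.} Using the marginal to select a central member of the version space goes back at least to \citet{Kaa05}. In statistical terms, for a fixed marginal the version space is \emph{pairwise sufficient}: it determines the likelihood ratio between any two targets. Pairwise sufficiency implies sufficiency for dominated families but not in general \citep{HS49}; see \citet{Bur61} for other pathologies of the undominated case. Theorem~\ref{thm:main} shows that this gap can separate learning from one example from not learning at all, within a class that is PAC learnable under every marginal.

\paragraph{Set theory in learning.} Following \citet{BHMSY19}, independence from ZFC has been established for bandit learnability \citep{HY23}, proper multiclass learnability \citep{ADDST25}, and deterministic proper learnability from positive examples \citep{BMM26}. In those results, the undecidable statement is that a learner exists. Here a proper Borel learner provably exists, and what is undecidable is whether a regularizer can take its place. The independence comes from the theory of strong Fubini theorems \citep{Sie20,Fri80,Fre86,CL03}. In the positive direction we use a device of \citet{Pes11}, who controls measurability by passing to the least consistent hypothesis in a short well-ordering of the class.

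\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $[P]$ for the indicator of a statement $P$. Lebesgue measure on $[0,1]$ is denoted $\lambda$, the point mass at $h$ is $\delta_h$, and $\omega_1$ is the first uncountable ordinal. Countable sets carry the discrete $\sigma$-algebra, and all measures are completed. The expectation of a nonmeasurable function with values in $[0,1]$ is its \defn{outer expectation}, the least integral of a measurable function lying above it. This minimum is attained, and it is monotone and subadditive in the function.

\subsection{Learning Theory}

A learning problem consists of a measurable domain $\CX$, a label set $\CY$, a metric loss $\ell\colon\CY\times\CY\to[0,1]$, and a class $\CH\subseteq\CY^\CX$. We assume that the set $\{g\ne h\}$ and the function $x\mapsto\ell(g(x),h(x))$ are measurable for all $g,h\in\CH$. Given a marginal $\CD$, let $\dist_\CD(f,h)=\E_{x\sim\CD}\ell(f(x),h(x))$. For a distribution $P$ over predictors, let $\dist_\CD(P,h)=\E_{f\sim P}\dist_\CD(f,h)$. Then
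\begin{equation}\label{eq:triangle}
\dist_\CD(g,h)\le\dist_\CD(P,g)+\dist_\CD(P,h).
\end{equation}

All learning is realizable. For $\bx\in\CX^n$, we let $h[\bx]$ denote the sample $(x_i,h(x_i))_{i\in[n]}$. A \defn{learner} $A$ maps samples to distributions over predictors, and its worst-case expected error is
\[
\varepsilon_A(\CD,n)=\sup_{h\in\CH}\ \E_{\bx\sim\CD^n}\dist_\CD\big(A(h[\bx]),h\big).
\]
The optimal distribution-fixed error is $\eDF_\CH(\CD,n)=\inf_A\varepsilon_A(\CD,n)$. Here and in the next two definitions, the object being optimized may depend on both $\CD$ and $n\ge1$.

\begin{definition}
The \defn{version space} of a realizable sample $S$ is the set $V(S)$ of hypotheses in $\CH$ consistent with $S$. A \defn{version-space learner} is a learner of the form $S\mapsto R(V(S))$. It may be randomized and improper. We write $\eVS_\CH(\CD,n)$ for the infimum of $\varepsilon_A(\CD,n)$ over such learners.
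\end{definition}

Let $\Delta(\CH)$ be the set of probability measures on a $\sigma$-algebra over $\CH$ that contains the singletons and the version spaces. Our results hold for every such $\sigma$-algebra. The following definition, including its worst-case treatment of ties, is that of \citet{ADDST25}. We only add a convention for minima that are not attained.

\begin{definition}\label{def:reg}
A \defn{distributional regularizer} is a function $\psi\colon\Delta(\CH)\to\R_{\ge0}$. Its \defn{minimizers} on $S$ are the measures minimizing $\psi(P)$ subject to $P(V(S))=1$. Its \defn{error} on $h[\bx]$ with target $h$ is the supremum of $\dist_\CD(P,h)$ over minimizers $P$, or $1$ if there are none. We write $\ereg_\CH(\CD,n)$ for the infimum over $\psi$ of the worst-case expected error.
\end{definition}

The minimizers depend only on the version space, so $\eDF_\CH\le\eVS_\CH\le\ereg_\CH$. For finite $\CX$ and $\CY$, Theorem~3.9 of \citet{ADDST25} gives
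\begin{equation}\label{eq:star}
\ereg_\CH(\CD,n)\le 2\,\eDF_\CH(\CD,n)\qquad\text{for all $\CD$ and $n$.}\tag{$\star$}
\end{equation}
We read their conjecture as asserting \eqref{eq:star} for infinite problems. A weaker reading takes the supremum over $\CD$ on both sides. Our positive results establish the stronger reading, and our counterexamples refute the weaker one.

\section{Distributional Regularization Beyond Finite Problems}

We first show that the version space suffices whenever each target can be handled by countably many conditioning arguments.

\begin{lemma}\label{lem:sufficient}
Suppose that $\CX$ is countable or that $|\CH|\le\aleph_1$. For every $\CD$, $n$, $\eta\in(0,1)$, and learner $A$, there is a deterministic version-space learner $R$ such that $R(V)\in V$ for all $V$ and $\varepsilon_R(\CD,n)\le2\varepsilon_A(\CD,n)+\eta$.
\end{lemma}

\begin{proof}
For each $h$, choose a measurable $r_h\colon\CX^n\to[0,1]$ with $r_h(\bx)\ge\dist_\CD(A(h[\bx]),h)$ and $\E r_h\le\varepsilon_A(\CD,n)$. Well-order $\CH$, using order type at most $\omega_1$ if $|\CH|\le\aleph_1$. Define
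\[
C_{f,g}=\{\bx\in\CX^n: f[\bx]=g[\bx]\},\qquad E_f=\CX^n\setminus\bigcup_{g<f}C_{f,g}.
\]
For a fixed $h$, the sets $E_f\cap C_{f,h}$ partition $\CX^n$ according to the least member $f$ of $V(h[\bx])$. Under either assumption, each $E_f$ is measurable and only countably many parts of this partition are nonempty.

Fix $f$, and let $\CG_f$ be the $\sigma$-algebra generated by $E_f$ and the sets $C_{f,g}$ for $g\in\CH$, without completion. Membership of $\bx$ in each generator is determined by $V(f[\bx])$. Hence so is the value at $\bx$ of every $\CG_f$-measurable function. Let $\bar r_{f,g}$ equal a $[0,1]$-valued version of $\E[r_g\mid\CG_f]$ on $C_{f,g}$, and equal $2$ elsewhere. Among the countable sets $\CH_f$ with $f\in\CH_f\subseteq\CH$, choose one that minimizes $\E\inf_{g\in\CH_f}\bar r_{f,g}$. (The union of a minimizing sequence will do.) Adding one more hypothesis cannot lower this expectation, so for every $h\in\CH$,
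\begin{equation}\label{eq:essinf}
\inf_{g\in\CH_f}\bar r_{f,g}\le\bar r_{f,h}\quad\text{almost surely.}
\end{equation}
Enumerate $\CH_f$, and let $R_f(\bx)$ be its first member $g$ for which $\bar r_{f,g}(\bx)$ is within $\eta$ of the infimum. Since $\bar r_{f,f}\le1$, this $g$ has $\bar r_{f,g}(\bx)<2$, and so it lies in $V(f[\bx])$. Given a version space $V$ with least member $f$, write $V=V(f[\bx])$ and set $R(V)=R_f(\bx)$. This is well defined because $R_f$ is $\CG_f$-measurable.

Now fix a target $h$. On $C_{f,g}\cap C_{f,h}$ the samples $g[\bx]$ and $h[\bx]$ coincide, so \eqref{eq:triangle} gives $\dist_\CD(g,h)\le r_g+r_h$ there. That event belongs to $\CG_f$, and conditioning yields $\dist_\CD(g,h)\le\bar r_{f,g}+\bar r_{f,h}$ almost surely on it. Applying this to the countably many $g\in\CH_f$ and using \eqref{eq:essinf}, we obtain
\[
\dist_\CD(R_f(\bx),h)\le2\bar r_{f,h}(\bx)+\eta\quad\text{for almost all }\bx\in C_{f,h}.
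\]
The functions $\bar r_{f,h}$ and $r_h$ have the same integral over $E_f\cap C_{f,h}\in\CG_f$. Summing over the countably many nonempty parts bounds the expected error of $R$ by $2\E r_h+\eta$.
\end{proof}

Next we turn such a learner into a regularizer. The idea is to spend a small amount of probability on marking each output with the version space for which it is intended.

\begin{lemma}\label{lem:represent}
Suppose that $\CX$ has a second-countable topology in which $\{g\ne h\}$ is open for all $g,h\in\CH$. Fix $n$ and $\eta\in(0,1)$, and let $R$ choose a member of $V(S)$ for each version space $V(S)$ with $|S|=n$. Then there is a distributional regularizer $\psi$ with a unique minimizer on each such $S$. This minimizer is countably supported, has $\psi$-value at most $1$, and gives mass at least $1-\eta$ to $R(V(S))$.
\end{lemma}

\begin{proof}
Let $\Dis(V)=\bigcup_{g,h\in V}\{g\ne h\}$, an open set. By second countability, there is a nonempty countable $V^\circ\subseteq V$ with $\Dis(V^\circ)=\Dis(V)$. Let $Q_V$ be a distribution on $V^\circ$ that charges all of its members, and put $P_V=(1-\eta)\delta_{R(V)}+\eta Q_V$.

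For version spaces $V$ and $W=V(S)$, we claim that $P_V(W)=1$ if and only if $V\subseteq W$. One direction is clear. For the other, if $P_V(W)=1$ then all of $V^\circ$ is consistent with $S$. The points of $S$ thus avoid $\Dis(V^\circ)=\Dis(V)$, so all of $V$ is consistent with $S$. In particular, $V\mapsto P_V$ is injective.

Let $O_1,O_2,\dots$ be a base for the topology. Define
\[
\psi(P_V)=\sum_{j\ge1}2^{-j}\,\big[O_j\not\subseteq\Dis(V)\big],
\]
and let $\psi=2$ on all other measures. If $V\subsetneq W$, then some member of $W$ errs at a point of the sample defining $V$. That point lies in $\Dis(W)\setminus\Dis(V)$, and hence $\psi(P_W)<\psi(P_V)$. By the claim, $P_W$ is the unique minimizer on every sample with version space $W$.
\end{proof}

\begin{theorem}[Extension to infinite problems]\label{thm:positive}
Inequality \eqref{eq:star} holds in each of the following cases.\footnote{Case (a) also supplies an independent proof of \eqref{eq:star} for finite problems. The original argument uses Lemma~3.8 of \citet{ADDST25}, by which an average of Bayesian learners is Bayesian for the average prior. That lemma does not hold as stated. For the priors $(\frac12,\frac14,\frac14)$ and $(\frac18,\frac14,\frac58)$ and a sample eliminating the third hypothesis, the average posterior is $(\frac12,\frac12)$, while the posterior of the average prior is $(\frac59,\frac49)$. We do not use it.}
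\begin{enumerate}
\item[(a)] $\CX$ is countable.
\item[(b)] $\CY$ is countable, the hypotheses are measurable, and the $\sigma$-algebra of $\CX$ is countably generated.
\item[(c)] CH holds, $\CX$ is a separable metric space, and the hypotheses are continuous for some separable metrizable topology on $\CY$ (not necessarily the one induced by $\ell$).
\end{enumerate}
\end{theorem}

\begin{proof}
When both lemmas apply, they turn any learner $A$ into a regularizer with expected error at most $2\varepsilon_A(\CD,n)+2\eta$, which proves \eqref{eq:star}. In case (a) they apply with the discrete topology. In case (c) the sets $\{g\ne h\}$ are open, and $|\CH|\le2^{\aleph_0}=\aleph_1$ because a hypothesis is determined by its values on a countable dense set.

In case (b), $\CH$ is separable for the pseudometric $\CD(g\ne h)$. Indeed, every measurable map to $\CY$ is approximated by maps that are constant on the parts of a finite partition from a countable generating algebra. Let $\CH_0\subseteq\CH$ be countable and dense. Apply both lemmas to $\CH_0$, using the topology generated by the sets $\{g\ne h\}$ with $g,h\in\CH_0$. Extend the resulting regularizer to $\Delta(\CH)$ by the value $2$, which does not change its minimizers on samples labeled by $\CH_0$. If $h\in\CH$ and $g\in\CH_0$ satisfy $\CD(g\ne h)\le\zeta$, then $\dist_\CD(g,h)\le\zeta$ and $g[\bx]=h[\bx]$ with probability at least $1-n\zeta$. The expected error on $h$ therefore exceeds that on $g$ by at most $(n+1)\zeta$. Let $\zeta\to0$.
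\end{proof}

\begin{remark}
In cases (a) and (c), the argument also gives the high-probability guarantee that \citet{ADDST25} ask about. Suppose $A$ has error above $\epsilon$ with probability at most $\delta$. Let $r_h(\bx)$ bound this failure probability given $\bx$. Whenever $g[\bx]=h[\bx]$, we have $[\dist_\CD(g,h)>2\epsilon]\le r_g(\bx)+r_h(\bx)$. Using this inequality in place of \eqref{eq:triangle} produces a regularizer whose output has error above $2\epsilon$ with probability at most $2\delta+2\eta$.
\end{remark}

\section{Obstructions to Distributional Regularization}

We now show that neither lemma of the previous section holds without restriction. Our first example defeats Lemma~\ref{lem:represent}. It uses a tree of transfinite sequences, a classical source of orders that admit no strictly increasing real function, going back to Kurepa \citep[see][]{Tod84}. It also covers the \emph{penalized} variant of Definition~\ref{def:reg}, in which one minimizes $\psi(P)+\E_{h\sim P}L_S(h)$ over all $P$, where $L_S$ is the empirical risk.

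\begin{theorem}[Failure in ZFC]\label{thm:tree}
There is a class $\CH$ on $\CX=[0,1]$, with $|\CY|=2^{\aleph_0}$ and the 0-1 loss, such that one proper learner $A$ has $\varepsilon_A(\CD,n)\le1/(n+1)$ for all $\CD$ and $n$, while $\ereg_\CH(\lambda,n)=1$ for all $n$. The same holds for the penalized variant.
\end{theorem}

\begin{proof}
Let $\CY$ be the set of sequences $\sigma=(F_\beta)_{\beta<\alpha}$ of pairwise disjoint, nonempty, finite subsets of $[0,1]$, where $\alpha$ ranges over the countable ordinals. Write $\sigma|\beta$ for the initial segment of length $\beta$. Let $\CH=\{h_\sigma:\sigma\in\CY\}$, where
\[
h_\sigma(x)=\begin{cases}\sigma|\beta & x\in F_\beta,\\ \sigma & x\notin\bigcup_{\beta<\alpha}F_\beta.\end{cases}
\]
The learner $A$ outputs $h_\tau$, where $\tau$ is the longest label in the sample. It errs only when the test label is strictly longer than all $n$ training labels, which has probability at most $1/(n+1)$.

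Fix $n$ and $\psi$. Call a sample $h_\sigma[\bx]$ \emph{fresh} for $\sigma$ if $\bx$ avoids the countable set $\bigcup_\beta F_\beta$. Under $\lambda$, samples are almost surely fresh and distinct hypotheses are at distance $1$. It suffices to find a target $h_\sigma$ for which $\psi$ has error $1$ on every fresh sample.

Suppose there is none. Define $(F_\alpha)_{\alpha<\omega_1}$ recursively: given $\sigma_\alpha=(F_\beta)_{\beta<\alpha}$, choose a fresh sample $S_\alpha$ for $\sigma_\alpha$ on which the error is less than $1$, and let $F_\alpha$ be its set of points. Then $S_\alpha$ has a minimizer $P_\alpha$, and every minimizer on $S_\alpha$ charges $h_{\sigma_\alpha}$. Let $J_\alpha$ be the objective on $S_\alpha$. In the constrained variant, take $J_\alpha=\infty$ on infeasible measures.

Let $\alpha<\beta$. A hypothesis that ever outputs the label $\sigma_\beta$ is indexed by an extension of $\sigma_\beta$, and so it is consistent with $S_\alpha$. Thus $L_{S_\alpha}\le L_{S_\beta}$ throughout $\CH$, and
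\[
J_\alpha(P_\alpha)\le J_\alpha(P_\beta)\le J_\beta(P_\beta).
\]
If $P_\beta$ does not charge $h_{\sigma_\alpha}$, the first inequality is strict. If it does, then we are in the penalized variant, and the second inequality is strict because $h_{\sigma_\alpha}$ has empirical risk $0$ on $S_\alpha$ and $1$ on $S_\beta$. Hence $(J_\alpha(P_\alpha))_{\alpha<\omega_1}$ is a strictly increasing sequence of reals. This is impossible, as the gaps between consecutive terms would contain uncountably many distinct rationals.
\end{proof}

\begin{remark}
The conjecture also fails for $\CX=\CY=[0,1]$ with the absolute loss. Encode the sequences of even length injectively in $[0,0.01]$ and those of odd length in $[0.99,1]$. If every target had a fresh sample with error below $0.49$, the same recursion would make $\psi(P_\alpha)$ nondecreasing. Since $\dist_\lambda(h_{\sigma_\alpha},h_{\sigma_{\alpha+1}})\ge0.98$, inequality \eqref{eq:triangle} would prevent $P_{\alpha+1}$ from being a minimizer on $S_\alpha$, so every step would be strict. Thus $\ereg_\CH(\lambda,n)\ge0.49$.
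\end{remark}

For continuous hypotheses, Lemma~\ref{lem:represent} always applies, so any obstruction must come from the version space itself. Whether one exists turns on the following notion.

\begin{definition}
A \defn{0--1 set} is a set $Z\subseteq[0,1]^2$ such that $\{t:(s,t)\in Z\}$ has measure $1$ for every $s$, and $\{s:(s,t)\in Z\}$ has measure $0$ for every $t$.
\end{definition}

By the isomorphism theorem for measures \citep[Theorem~17.41]{Kec95}, the existence of a 0--1 set is unaffected if $([0,1],\lambda)$ is replaced by any atomless standard Borel probability space.

\begin{theorem}[\citealp{Sie20,Fri80}]\label{thm:known}
Under CH, a 0--1 set exists. If ZFC is consistent, then it is consistent with ZFC that the two iterated integrals of a nonnegative function on $[0,1]^2$ agree whenever both exist. In that case there is no 0--1 set.
\end{theorem}

Give a class of continuous functions the uniform norm. We call a version-space learner $R$ \defn{measurable} if $(g,h)\mapsto\dist_\lambda(R(\{g,h\}),h)$ is Borel on the set of pairs that form a version space. We call a regularizer measurable if $(g,h,t)\mapsto\psi(t\delta_g+(1-t)\delta_h)$ is Borel. We can now state our main result.

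\begin{theorem}[The version space does not suffice]\label{thm:main}
Let $\CX=[0,1]$ and $\CY=[0,1]^3$, with either the 0-1 loss or the loss $\|y-y'\|_\infty$. There is a class $\CH=\bigcup_{n\ge1}\CH_n$ of continuous functions, with each $\CH_n$ compact, such that the following hold for every $n$.
\begin{enumerate}
\item[(i)] One proper Borel learner $A$ has $\varepsilon_A(\CD,n)\le2/(n+1)$ for all $\CD$, and $\varepsilon_A(\lambda,n)=0$.
\item[(ii)] Every measurable version-space learner, and every measurable distributional regularizer, has worst-case expected error at least $0.49$ on $n$ examples from $\lambda$.
\item[(iii)] If there is no 0--1 set, then $\ereg_\CH(\lambda,n)\ge\eVS_\CH(\lambda,n)\ge0.49$.
\item[(iv)] If there is a 0--1 set, then $\ereg_\CH(\lambda,n)=\eVS_\CH(\lambda,n)=0$.
\end{enumerate}
The lower bounds at sample size $n$ hold already for the class $\CH_n$.
\end{theorem}

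\paragraph{Hiding a hypothesis in a sample.} Fix $n$ and let $M=250n^2$. The open intervals $\big(\frac{b-1}M,\frac bM\big)$ for $b\in[M]$ are called \defn{cells}. For parameters $u$ and $v$, we need a set $F(u,v)$ of $n$ points at which hypothesis $v$ will copy the signature of hypothesis $u$. For the lower bound, $F(u,v)$ must look like a uniform sample as $v$ varies. For the class to be learnable under all marginals, two points at which $v$ copies different signatures must reveal $v$. A secret sharing scheme meets both requirements.

\begin{lemma}\label{lem:shares}
There are a space $U$ homeomorphic to the Cantor set, an atomless Borel probability measure $\mu$ on $U$, a compact set $K$ that lies in the union of the cells and fills a $1-1/M$ fraction of each, and continuous maps $x_1,\dots,x_n\colon U\times U\to K$ with the following properties. Write $F(u,v)=\{x_i(u,v):i\in[n]\}$, and let $E$ be the set of tuples in $K^n$ whose entries lie in distinct cells.
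\begin{enumerate}
\item[(P1)] The points of $F(u,v)$ lie in $n$ distinct cells that depend only on $v$, called the \defn{cells of $v$}. For $v\sim\mu$, these form a uniformly random set of $n$ cells.
\item[(P2)] For each $u$, the map $v\mapsto F(u,v)$ is a bijection onto the sets listed by tuples in $E$. For $v\sim\mu$, a uniformly random ordering of $F(u,v)$ has law $\lambda^n(\,\cdot\mid E)$.
\item[(P3)] Let $u\ne u'$. Then $F(u,v)\cap F(u',v)=\emptyset$ for every $v$. Moreover, for any points $x,x'$, at most one $v$ has both $x\in F(u,v)$ and $x'\in F(u',v)$.
\item[(P4)] For each $v$, the set $\bigcup_uF(u,v)$ is Lebesgue null.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W_1$ be the set of increasing tuples $a=(a_1<\dots<a_n)$ in $[M]$. Recursively define finite sets
\[
G_k=\Z/(|W_k|+1)\Z,\qquad B_k=G_k^{\,W_k\times[M]\times[M]},\qquad W_{k+1}=W_k\times B_k^n,
\]
and fix bijections $\iota_k\colon W_k\to G_k\setminus\{0\}$. Let $\Omega=\prod_{k\ge1}B_k$, with the product $\nu$ of the uniform measures. We call the coordinate $z^k\in B_k$ of $z\in\Omega$ its $k$th block. Let $U=W_1\times\Omega^n$, and let $\mu$ be the product of the uniform measure with $\nu^n$. For $v=(a,z_1,\dots,z_n)\in U$, the prefix $v|k\in W_k$ consists of $a$ and the first $k-1$ blocks of each $z_i$.

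Given $u\in U$ and $v=(a,z_1,\dots,z_n)$, define shares $s_1(u,v),\dots,s_n(u,v)\in\Omega$ as follows. For an index $t=(w,b,b')\in W_k\times[M]\times[M]$, let $\pi_t$ be the permutation of $[n]$ that exchanges $i$ and $i'$ if $(a_i,a_{i'})=(b,b')$. If there are no such $i,i'$, let $\pi_t$ be the identity. Set
\[
s_i(u,v)^k(t)=\begin{cases}z^k_{\pi_t(i)}(t)+\iota_k(v|k) & w=u|k,\\[2pt] z^k_i(t) & w\ne u|k.\end{cases}
\]

Next choose a continuous injection $\phi\colon\Omega\to(0,1)$ with $\lambda(\phi(B))=(1-1/M)\,\nu(B)$ for all Borel $B$. This is the usual fat Cantor set: assign to the cylinders of depth $k$ disjoint closed intervals of equal length, nested as the cylinders are, with total length strictly decreasing to $1-1/M$. Put
\[
K=\bigcup_{b\in[M]}\frac{b-1+\phi(\Omega)}M,\qquad x_i(u,v)=\frac{a_i-1+\phi(s_i(u,v))}M.
\]
Each block of a share depends on finitely many coordinates of $(u,v)$, so the maps $x_i$ are continuous. Property (P1) is immediate.

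For (P2), fix $u$ and $a$. Once the first $k-1$ blocks of $z_1,\dots,z_n$ are fixed, the $k$th blocks of the shares arise from the $k$th blocks of $z_1,\dots,z_n$ by permuting entries and adding constants. Thus $(z_i)_i\mapsto(s_i)_i$ permutes the cylinders of each depth, and it is a measure-preserving homeomorphism of $\Omega^n$. Property (P2) now follows from the choice of $\phi$.

For (P3), suppose that $x=x_i(u,v)$ lies in cell $b$ and $x'=x_{i'}(u',v)$ lies in cell $b'$. For all large $k$ we have $u|k\ne u'|k$. Taking $t=(u|k,b,b')$ then gives
\[
s_i(u,v)^k(t)-s_{i'}(u',v)^k(t)=\big(z^k_{i'}(t)+\iota_k(v|k)\big)-z^k_{i'}(t)=\iota_k(v|k)\ne0.
\]
So the two shares differ, and $x\ne x'$. Furthermore, the points $x,x'$ determine $b$, $b'$, and the two shares. Together with $u$ and $u'$, they therefore determine $v|k$ for all large $k$, and hence $v$.

For (P4), fix $v$ and $i$. The block $s_i(u,v)^k$ depends on $u$ only through $u|k$, so it takes at most $|W_k|$ values out of $|B_k|\ge2^{|W_k|}$. Since $|W_k|\to\infty$, the set $\{s_i(u,v):u\in U\}$ is $\nu$-null.
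\end{proof}

\paragraph{The hypothesis class.} Let $\Theta_n=\{0,1\}\times U$, where $U$ is the space built for $n$. For $\theta=(c,u)$, we call $c$ the \defn{side} of $\theta$, and the cells of $\theta$ are those of $u$. Two elements $\theta=(c,u)$ and $\theta'=(c',v)$ of the same $\Theta_n$ are \defn{partners} if $c\ne c'$ and they have no cell in common. We then write $F(\theta,\theta')=F(u,v)$. This set lies within the cells of $\theta'$, and hence outside those of $\theta$. Choose an injection $\kappa\colon\bigsqcup_n\Theta_n\to(0,1)$ that embeds each $\Theta_n$ continuously in $(2^{-n},2^{-n+1})$. The \defn{signature} of $\theta=(c,u)$ is the label $y_\theta=(c,\kappa(\theta),0)$.

Consider the following disjoint compact subsets of $\Theta_n\times[0,1]$:
\begin{align*}
\Gamma_0&=\{(\theta,x): x\text{ lies in no cell of }\theta\},\\
\Gamma_1&=\{(\theta,x): x\in F(\theta',\theta)\text{ for some partner }\theta'\text{ of }\theta\}.
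\end{align*}
By (P3), the partner $\theta'$ in the second line is unique. As a function of $(\theta,x)$ it has a compact graph, so it is continuous. Fix a metric $d$ for $\Theta_n\times[0,1]$ and let
\[
\rho=\frac{d(\cdot,\Gamma_0)}{d(\cdot,\Gamma_0)+d(\cdot,\Gamma_1)},
\]
so that $\rho^{-1}(0)=\Gamma_0$ and $\rho^{-1}(1)=\Gamma_1$. By the Tietze extension theorem, there is a continuous $\gamma\colon\Theta_n\times[0,1]\to[0,1]$ equal to $\kappa(\theta)$ on $\Gamma_0$ and to $\kappa(\theta')$ on $\Gamma_1$. For $\theta=(c,u)$, define
\[
h_\theta(x)=\Big(\,|c-\rho(\theta,x)|,\ \ \gamma(\theta,x),\ \ \rho(\theta,x)\big(1-\rho(\theta,x)\big)\kappa(\theta)\,\Big),
\]
and let $\CH_n=\{h_\theta:\theta\in\Theta_n\}$. Joint continuity makes $\CH_n$ compact, and $\theta\mapsto h_\theta$ is injective because $h_\theta(0)=y_\theta$. The hypothesis $h_\theta$ emits three kinds of labels.
\begin{itemize}
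\item Outside its cells, it emits its own signature $y_\theta$.
\item On $F(\theta',\theta)$, for each partner $\theta'$, it emits $y_{\theta'}$. By (P4), such points form a null set.
\item Everywhere else it emits a \defn{private label}, one that no other hypothesis uses. Indeed, such a label $y$ has $y_3>0$ and $y_3/(y_1(1-y_1))=\kappa(\theta)$.
\end{itemize}

\begin{lemma}\label{lem:twins}
Let $\theta,\theta'\in\Theta_n$ be partners. If $\bx$ lists $F(\theta,\theta')$ and $\bx'$ lists $F(\theta',\theta)$, then, in both $\CH$ and $\CH_n$,
\[
V(h_\theta[\bx])=V(h_{\theta'}[\bx'])=\{h_\theta,h_{\theta'}\}.
\]
Moreover, $\dist_\lambda(h_\theta,h_{\theta'})\ge1-2n/M$ for either loss.
\end{lemma}

\begin{proof}
Every label in $h_\theta[\bx]$ is $y_\theta$. Apart from $h_\theta$, this label is emitted only by partners $\theta''$ of $\theta$, and by each exactly on the $n$-point set $F(\theta,\theta'')$. Such a partner is consistent if and only if $F(\theta,\theta'')=F(\theta,\theta')$, which by (P2) means $\theta''=\theta'$. The other sample is symmetric. Finally, outside the $2n$ cells of $\theta$ and $\theta'$, the first coordinates of the two hypotheses differ by $1$.
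\end{proof}

The last ingredient is a form of the known equivalence between the absence of 0--1 sets and the equality of iterated integrals \citep{Fre86,CL03}. We need it for outer expectations, and include a proof in Appendix~\ref{app:fubini}.

\begin{lemma}\label{lem:fubini}
Let $(U,\mu)$ be an atomless standard Borel probability space, and let $\chi,e_0,e_1\colon U^2\to[0,1]$ satisfy $\chi\le e_0+e_1$, with $\chi$ Borel. Suppose that $\E_ve_0(u,v)\le\alpha$ for every $u$ and that $\E_ue_1(u,v)\le\alpha$ for every $v$. If $e_0$ and $e_1$ are $\mu^2$-measurable, or if there is no 0--1 set, then $\E\chi\le2\alpha$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} Every realizable sample $S$ is of one of the following types.
\begin{enumerate}
\item All labels equal one signature $y_\theta$. Then $h_\theta$ is consistent with $S$. Indeed, either it is the target, or the target is a partner $\theta'$ and all sample points lie in $F(\theta,\theta')$. The learner outputs $h_\theta$.
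\item $S$ contains a private label, or two distinct signatures from the same side. Then $V(S)$ is a singleton, and the learner outputs its member. (A hypothesis that emits two signatures from the same side is a partner of both their owners, and (P3) identifies it.)
\item The labels are exactly $y_\theta$ and $y_{\theta'}$, with $\theta$ on side $0$ and $\theta'$ on side $1$. The only signature that a hypothesis emits from its own side is its own, so $V(S)\subseteq\{h_\theta,h_{\theta'}\}$. The learner outputs $h_\theta$ if it is consistent, and $h_{\theta'}$ otherwise.
\end{enumerate}
This learner is proper and consistent, and Appendix~\ref{app:measurable} checks that it is Borel.

Each realizable sample has a set of at most two entries such that every subsample containing them produces the same output. For type 1, take any entry. For type 2, take the entries that witness the type. For type 3, take one entry with each label, including an entry on which $h_\theta$ errs if there is one. Hence in a sample of size $n+1$, at most two entries are mispredicted when left out. By exchangeability, the expected 0-1 error on $n$ examples is at most $2/(n+1)$, and the 0-1 loss dominates the other loss. Under $\lambda$, almost surely every label is the target's signature or a private label, and then the learner outputs the target.

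\medskip\noindent\emph{Parts (ii) and (iii).} Consider a version-space learner or a regularizer whose expected error on $n$ examples from $\lambda$ is at most $\varepsilon$ for every target in $\CH_n$. If $(0,u)$ and $(1,v)$ are partners in $\Theta_n$, let $e_0(u,v)$ and $e_1(u,v)$ be its errors on the version space $\{h_{(0,u)},h_{(1,v)}\}$ when the target is $h_{(0,u)}$ and $h_{(1,v)}$, respectively. Otherwise let $e_0(u,v)=e_1(u,v)=0$. By \eqref{eq:triangle} and Lemma~\ref{lem:twins},
\[
e_0(u,v)+e_1(u,v)\ge\chi(u,v):=\Big(1-\frac{2n}M\Big)\cdot[\,u\text{ and }v\text{ have no common cell}\,].
\]
By (P1), $\E\chi\ge(1-2n/M)(1-n^2/M)$.

Fix $u$. Let $r\ge0$ be a Borel function on $[0,1]^n$ with $\E r\le\varepsilon$ that lies above the error for the target $h_{(0,u)}$. By Lemma~\ref{lem:twins}, $e_0(u,v)$ is at most the average of $r$ over the orderings of $F(u,v)$. Property (P2) then gives
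\[
\E_ve_0(u,v)\le\E[r\mid E]\le\varepsilon/\lambda^n(E).
\]
Symmetrically, $\E_ue_1(u,v)\le\varepsilon/\lambda^n(E)$ for every $v$. A union bound gives $\lambda^n(E)\ge1-2n^2/M$.

Lemma~\ref{lem:fubini} now applies. In part (iii) there is no 0--1 set. In part (ii) the functions $e_0,e_1$ are measurable, by definition for a learner and by Appendix~\ref{app:measurable} for a regularizer. In both cases,
\[
2\varepsilon\ge\Big(1-\frac{2n^2}M\Big)\Big(1-\frac{2n}M\Big)\Big(1-\frac{n^2}M\Big)\ge1-\frac{5n^2}M=0.98.
\]

\medskip\noindent\emph{Part (iv).} For each $n$, take a 0--1 set $Z_n\subseteq U\times U$ for the corresponding space $(U,\mu)$. Define $R$ as follows. If $V=\{h_{(0,u)},h_{(1,v)}\}$ for partners in $\Theta_n$, choose the first hypothesis when $(u,v)\in Z_n$ and the second otherwise. Each hypothesis is then preferred to all but a $\mu$-null set of its partners. For any other $V$, choose a member that is alone on its side in $V$ if there is one, and any member if there is not.

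Let the target be $h_\theta$ with $\theta\in\Theta_n$, and draw a sample of any size $m\ge1$ from $\lambda$. Almost surely its points are distinct and each label is $y_\theta$ or private. If some label is private, the version space is $\{h_\theta\}$. Otherwise it consists of $h_\theta$ and the partners $\theta'$ for which $F(\theta,\theta')$ contains all sample points. If the number of such partners is not one, then $h_\theta$ is the only member alone on its side, and $R$ chooses it.

Suppose there is exactly one such partner $\theta'$. Then $m\le n$. In fact $m=n$, since otherwise we could move an unsampled point of $F(\theta,\theta')$ to another point of $K$ in the same cell, and (P2) would supply a second partner. So the sample lists $F(\theta,\theta')$, and $R$ errs only if $\theta'$ lies in a fixed $\mu$-null set. By (P2), this has probability zero. Thus $R$ has error $0$ at every sample size. By Lemma~\ref{lem:represent}, there are regularizers with error at most $\eta$ for every $\eta>0$.
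\end{proof}

Every choice in the construction of $\CH$ can be made by an explicit formula, and Theorem~\ref{thm:main} holds for any such choices. Say that a class is \defn{learnable by distributional regularization} if $\sup_\CD\ereg_\CH(\CD,n)\to0$ as $n\to\infty$.

\begin{corollary}[Undecidability]\label{cor:independence}
If ZFC is consistent, each of the following statements is independent of ZFC.
\begin{enumerate}
\item The properly learnable class $\CH$ of Theorem~\ref{thm:main}, with either loss, is learnable by distributional regularization.
\item Inequality \eqref{eq:star} holds for every compact class of continuous functions $[0,1]\to[0,1]^3$ with the loss $\|y-y'\|_\infty$.
\end{enumerate}
The second statement remains independent if $2$ is replaced by any larger constant, and if both sides are replaced by their suprema over $\CD$.
\end{corollary}

\begin{proof}
Under CH, Theorem~\ref{thm:positive}(c) gives the second statement. With Theorem~\ref{thm:main}(i), it also gives $\ereg_\CH(\CD,n)\le4/(n+1)$, and hence the first. By Theorem~\ref{thm:known}, it is also consistent that there is no 0--1 set. In that case Theorem~\ref{thm:main}(iii) refutes the first statement. It refutes every version of the second as well, since $\ereg_{\CH_n}(\lambda,n)\ge0.49$ while $\sup_\CD\eDF_{\CH_n}(\CD,n)\le2/(n+1)$.
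\end{proof}

\section{Conclusion}

With a known marginal, distributional regularization is optimal up to a factor of 2 on countable domains, and for countable label sets over standard domains. When both spaces have the size of the continuum, it can fail on problems that are easy to learn properly. One reason is that real-valued scores cannot express every useful preference. The other is that the version space can lose the information that identifies the target. This second obstruction applies to every measurable learner based on consistency alone, and it leaves the conjecture for continuous hypotheses undecidable.

Three questions remain. We do not know whether Theorem~\ref{thm:main} has an analogue for continuous functions $[0,1]\to[0,1]$, or whether the existence of a 0--1 set can replace CH in Theorem~\ref{thm:positive}(c). Finally, penalized objectives see more of the sample than its version space. Theorem~\ref{thm:tree} defeats them with discontinuous hypotheses, and it is open whether they always succeed on continuous ones.

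\begin{thebibliography}{99}

\bibitem[Asilis et~al.(2024)]{ADDST24}
J.~Asilis, S.~Devic, S.~Dughmi, V.~Sharan, and S.-H. Teng.
Regularization and optimal multiclass learning.
In \emph{Conference on Learning Theory}, 2024.

\bibitem[Asilis et~al.(2025)]{ADDST25}
J.~Asilis, S.~Devic, S.~Dughmi, V.~Sharan, and S.-H. Teng.
Proper learnability and the role of unlabeled data.
In \emph{Algorithmic Learning Theory}, 2025.

\bibitem[Asilis et~al.(2026)]{ADSSTW26}
J.~Asilis, S.~Dughmi, V.~Sharan, A.~Sun, S.-H. Teng, and C.~Wang.
Algorithmic principles for multiclass learning are hard to come by: Limits of regularization and proper learning.
arXiv:2608.26516, 2026.

\bibitem[Ben-David et~al.(2019)]{BHMSY19}
S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff.
Learnability can be undecidable.
\emph{Nature Machine Intelligence}, 1:44--48, 2019.

\bibitem[Ben-David et~al.(2026)]{BMM26}
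S.~Ben-David, F.~Mansouri, and A.~Mehrotra.
Deterministic proper positive-only learning is independent of ZFC.
arXiv:2611.29737, 2026.

\bibitem[Burkholder(1961)]{Bur61}
D.~L. Burkholder.
Sufficiency in the undominated case.
\emph{Annals of Mathematical Statistics}, 32:1191--1200, 1961.

\bibitem[Ciesielski and Laczkovich(2003)]{CL03}
K.~Ciesielski and M.~Laczkovich.
Strong Fubini properties for measure and category.
\emph{Fundamenta Mathematicae}, 178:171--188, 2003.

\bibitem[Daniely and Shalev-Shwartz(2014)]{DS14}
A.~Daniely and S.~Shalev-Shwartz.
Optimal learners for multiclass problems.
In \emph{Conference on Learning Theory}, 2014.

\bibitem[Daniely et~al.(2015)]{DSBS15}
A.~Daniely, S.~Sabato, S.~Ben-David, and S.~Shalev-Shwartz.
Multiclass learnability and the ERM principle.
\emph{Journal of Machine Learning Research}, 16:2377--2404, 2015.

\bibitem[Freiling(1986)]{Fre86}
C.~Freiling.
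Axioms of symmetry: Throwing darts at the real number line.
\emph{Journal of Symbolic Logic}, 51:190--200, 1986.

\bibitem[Friedman(1980)]{Fri80}
H.~Friedman.
A consistent Fubini--Tonelli theorem for nonmeasurable functions.
\emph{Illinois Journal of Mathematics}, 24:390--395, 1980.

\bibitem[Halmos and Savage(1949)]{HS49}
P.~R. Halmos and L.~J. Savage.
Application of the Radon--Nikodym theorem to the theory of sufficient statistics.
\emph{Annals of Mathematical Statistics}, 20:225--241, 1949.

\bibitem[Hanneke and Yang(2023)]{HY23}
S.~Hanneke and L.~Yang.
Bandit learnability can be undecidable.
In \emph{Conference on Learning Theory}, 2023.

\bibitem[Hou(2026)]{Hou26}
E.~Hou.
Local regularization does not characterize multiclass PAC learnability.
arXiv:2607.23449, 2026.

\bibitem[Jafar et~al.(2025)]{JAD25}
S.~Jafar, J.~Asilis, and S.~Dughmi.
Local regularizers are not transductive learners.
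In \emph{Conference on Learning Theory}, 2025.

\bibitem[K\"a\"ari\"ainen(2005)]{Kaa05}
M.~K\"a\"ari\"ainen.
Generalization error bounds using unlabeled data.
In \emph{Conference on Learning Theory}, 2005.

\bibitem[Kechris(1995)]{Kec95}
A.~S. Kechris.
\emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[Pestov(2011)]{Pes11}
V.~Pestov.
PAC learnability versus VC dimension: A footnote to a basic result of statistical learning.
arXiv:1104.2097, 2011.

\bibitem[Sierpi\'nski(1920)]{Sie20}
W.~Sierpi\'nski.
Sur les rapports entre l'existence des int\'egrales $\int_0^1f(x,y)\,dx$, $\int_0^1f(x,y)\,dy$ et $\int_0^1dx\int_0^1f(x,y)\,dy$.
\emph{Fundamenta Mathematicae}, 1:142--147, 1920.

\bibitem[Todor\v{c}evi\'c(1984)]{Tod84}
S.~Todor\v{c}evi\'c.
Trees and linearly ordered sets.
In \emph{Handbook of Set-Theoretic Topology}. North-Holland, 1984.

\end{thebibliography}

\appendix
\section{Omitted proofs}

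\subsection{Proof of Lemma~\ref{lem:fubini}}\label{app:fubini}

\begin{proof}
If $e_0$ and $e_1$ are measurable, the claim follows from Tonelli's theorem. Suppose instead that there is no 0--1 set. Choose Borel functions $p_u\ge e_0(u,\cdot)$ and $q_v\ge e_1(\cdot,v)$ with values in $[0,1]$ and expectations at most $\alpha$. Let $\bar\chi(v)=\E_u\chi(u,v)$. For a sequence $\mathbf v=(v_1,v_2,\dots)\in U^\N$, define the bounded Borel function
\[
\Phi_{\mathbf v}(u)=\limsup_{L\to\infty}\frac1L\sum_{l\le L}\big(\chi(u,v_l)-q_{v_l}(u)\big).
\]
Call a sequence \emph{typical} for a function if the averages of the function along the sequence converge to its expectation. Let $Z$ be the set of pairs $(\mathbf u,\mathbf v)$ of sequences such that $\mathbf v$ is typical for $\bar\chi$ and for all of $p_{u_1},p_{u_2},\dots$.

By the strong law of large numbers, $\{\mathbf v:(\mathbf u,\mathbf v)\in Z\}$ has measure $1$ for every $\mathbf u$. The space $(U^\N,\mu^\N)$ is atomless and standard, so $Z$ is not a 0--1 set for it. Hence there is a $\mathbf v$ for which $\{\mathbf u:(\mathbf u,\mathbf v)\in Z\}$ is not null. By the strong law again, this set contains a sequence $\mathbf u$ that is typical for $\Phi_{\mathbf v}$.

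For all $j$ and $l$ we have $\chi(u_j,v_l)-q_{v_l}(u_j)\le p_{u_j}(v_l)$. Since $\mathbf v$ is typical for $p_{u_j}$, it follows that $\Phi_{\mathbf v}(u_j)\le\alpha$ for every $j$. Since $\mathbf u$ is typical for $\Phi_{\mathbf v}$, we get $\E\Phi_{\mathbf v}\le\alpha$. On the other hand, the reverse Fatou lemma gives
\[
\E\Phi_{\mathbf v}\ge\limsup_{L\to\infty}\frac1L\sum_{l\le L}\big(\bar\chi(v_l)-\alpha\big)=\E\chi-\alpha.\qedhere
\]
\end{proof}

\subsection{Measurability in the proof of Theorem~\ref{thm:main}}\label{app:measurable}

We use two standard facts: a function between standard Borel spaces with a Borel graph is Borel, and projections of Borel sets are measurable for every Borel probability measure \citep[Theorems~14.12 and~21.10]{Kec95}.

\paragraph{The learner in part (i).} Fix a sample size, and view the learner as a map into $\bigsqcup_n\Theta_n$ that is constant on unrealizable samples. The set of pairs $(S,\theta)$ with $h_\theta$ consistent with $S$ is $\sigma$-compact. Hence so are the set of realizable samples and the set of samples consistent with a hypothesis on side $0$. The set of signatures is also $\sigma$-compact, so the three types of samples form Borel sets. The graph of the learner is defined by finitely many of these conditions, and is therefore Borel.

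\paragraph{The errors of a measurable regularizer.} For partners $(0,u)$ and $(1,v)$, the feasible measures on their version space are the mixtures $t\delta_{h_{(0,u)}}+(1-t)\delta_{h_{(1,v)}}$ with $t\in[0,1]$. Let $\Psi(u,v,t)$ be the value of $\psi$ on this mixture, a Borel function. The strict sublevel sets of $\inf_t\Psi(u,v,t)$ are projections of Borel sets. This infimum is therefore $\mu^2$-measurable, and it is Borel outside some Borel null set $N$. Consequently the set
\[
T=\{(u,v,t):(u,v)\notin N\text{ and $t$ minimizes }\Psi(u,v,\cdot)\}
\]
is Borel. The errors of the mixture are $(1-t)$ and $t$ times $\dist_\lambda(h_{(0,u)},h_{(1,v)})$, and both are Borel in $(u,v,t)$. On the projection of $T$, the strict superlevel sets of $e_0$ and $e_1$ are projections of Borel subsets of $T$. On the remaining pairs of partners outside $N$, both functions equal $1$. Hence $e_0$ and $e_1$ are $\mu^2$-measurable.

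\end{document}
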